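# A Tight Error Floor for Constrained Preference-Based Reinforcement Learning from Ordinal Feedback in Recoverable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a policy can be learned under an expected-cost constraint when the expert only ranks trajectories by reward, ranks them by cost, and flags violations. We consider finite MDPs with known dynamics, a fixed initial state, and rewards and costs in $[-1,1]$. The MDP is assumed $D$-recoverable: every transition lies on a cycle of length at most $D$, and any run can be steered onto any other in $D$ steps. For horizon $H$ and discount $\gamma$, the minimax error with unlimited labels is within absolute constant factors of

$$\Lambda=\Big(\sum_{h<\min\{D,H\}}\gamma^h\Big)\Big(\gamma^H+(1-2\gamma^D)_+\Big).$$

Here the error is the larger of suboptimality and constraint violation. For $\gamma<1$, this floor vanishes as $H\to\infty$ exactly when $\gamma^D\ge 1/2$. If the learner may choose the trajectories and some policy has a sufficient feasibility margin, the error approaches a multiple of the floor exponentially fast in the number of labels.

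## 1 Introduction

In constrained preference-based reinforcement learning (PbRL), an agent must earn a high expected reward and keep its expected cost nonpositive without observing either quantity. Mao, Xu, Liu and Zhu [1] study this problem with the three labels of Safe RLHF [2]: a reward comparison, a cost comparison and a violation flag. Their Theorem 5.4 bounds both suboptimality and violation by a quantity of order $n^{-1/2}$ after $n$ labeled pairs, up to a covering-number factor. Its proof takes the labels to be Bradley–Terry samples (their Assumption K.1).

The experiments in [1] use a different expert. Apart from labeling errors, it ranks trajectories exactly and flags those with positive cost. We call this expert *ordinal*, and ask what any algorithm can guarantee against it.

There are two obstacles. The first is scale. To decide how often a violating trajectory can be afforded, the agent must know how large the violation is. Bradley–Terry probabilities reveal such magnitudes, while rankings do not state them.

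The second is that existing theory does not measure the resulting loss. Noiseless comparisons can leave the optimal policy undetermined [3, 4]. But in a time-homogeneous MDP the same decision can be repeated or postponed, so a ranking of whole trajectories does carry some numerical information. The question is how much.

**Contribution.** We make three contributions, all for finite $D$-recoverable MDPs with known dynamics, a fixed initial state, and bounded rewards and costs.

First, we construct a deterministic MDP on which every learner has worst-case error at least $\Lambda/8$, however many ordinal labels it receives. The guarantee of [1] therefore cannot be extended to the ordinal expert by any algorithm.

Second, we prove that this example is the worst one up to an absolute constant, independent of the numbers of states and actions. The main step is a calibration result: a function that ranks trajectories like a given bounded function has the same returns, after an affine change, up to $O(\Lambda)$. This holds for every $\gamma$, $H$ and $D$, including the critical case $\gamma^D=1/2$.

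Third, when the learner chooses the trajectories and there is a sufficient feasibility margin, we give an algorithm whose error decays exponentially to a multiple of $\Lambda$. No learner converges faster than exponentially.

**Related works.** Appendix A discusses earlier work and the origins of the tools we use.

## 2 Model and Problem statement

**Markov decision process (MDP).** The state and action sets $S$ and $A$ are finite, and $d=|S||A|$. The kernel $P$ is known and time-homogeneous. The initial state $s_0$ is fixed, and all states are reachable from it. The discount is $\gamma\in(0,1]$ and the horizon is $H\ge1$. Write $T_h=\sum_{j<h}\gamma^j$ and $T=T_H$.

A *transition* is a triple $(s,a,s')$ with $P(s'|s,a)>0$. A *walk* is a sequence of consecutive transitions. A *trajectory* is a walk of length $H$ from $s_0$.

For $f:S\times A\to\mathbb R$, the return $J_f$ of a walk is $\sum_h\gamma^hf(s_h,a_h)$, with time counted from the start of the walk. For a policy $\pi$, possibly randomized and history-dependent, $J_f(\pi)$ is the expected return of its trajectory.

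**Expert's ordinal feedback.** The expert holds a reward $r$ and a cost $c$, both with values in $[-1,1]$. For a pair of trajectories $(\tau_0,\tau_1)$ it reports:

1. whether $J_r(\tau_0)>J_r(\tau_1)$;
2. whether $J_c(\tau_0)<J_c(\tau_1)$;
3. for each $i$, whether $\tau_i$ is *violating* ($J_c(\tau_i)>0$) or *safe*.

The *complete feedback* consists of these labels for all ordered pairs.

**Problem statement.** We assume that some policy has $J_c(\pi)\le0$. Let $\pi_e$ maximize $J_r$ among such policies. The learner seeks a policy with small

$$\mathrm{Err}(\pi)=\max\{J_r(\pi_e)-J_r(\pi),\ J_c(\pi)\}.$$

An upper bound on Err also bounds the reward gap to every other feasible policy, including the entropy-regularized optimum of [1].

## 3 Problem formulation and Hard Instance Setup

**The class of MDPs.** If a single early decision is irreversible, a ranking may say nothing about the size of its consequences. The following parameter measures how long a decision can bind the agent.

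**Definition 3.1.** For an integer $D\ge1$, the MDP is *$D$-recoverable* if:

- **(a)** every transition lies on a closed walk of length at most $D$;
- **(b)** whenever walks from $s_0$ of lengths $t$ and $t+D$ end at $s$ and $s'$, some walk of length $D$ leads from $s$ to $s'$.

Only the support of $P$ matters. Both conditions hold if every state can reach every state in exactly $D-1$ steps. We write

$$\rho=\gamma^D,\qquad \Lambda=T_{\min\{D,H\}}\big(\gamma^H+(1-2\rho)_+\big).$$

**The minimax problem.** The *error floor* is

$$\mathcal E(\gamma,H,D)=\sup_{\text{MDP}}\ \inf_{\text{learner}}\ \sup_{r,c}\ \mathbb E\,\mathrm{Err}(\hat\pi).$$

The MDP ranges over all $D$-recoverable ones. The learner may be randomized, receives the complete feedback, and outputs $\hat\pi$.

**The hard instance.** The MDP $\mathcal M_D$ has actions $\{0,1\}$ and two deterministic loops of length $D$ that meet only at $s_0$. Action $i$ at $s_0$ enters loop $i$, and actions elsewhere have no effect. Every step of loop $i$ has reward $i$. For a budget $b\in[0,T]$, the cost is $c_b=r-b/T$, so that $J_{c_b}=J_r-b$.

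**Lemma 3.2.** *The MDP $\mathcal M_D$ is $D$-recoverable. Under $(r,c_b)$ we have $\mathrm{Err}(\pi)=|J_r(\pi)-b|$. Some two consecutive values of $J_r$ on trajectories differ by at least $\Lambda/3$.*

The proof is in Appendix D. In this instance, every expert policy with zero expected cost, as assumed in [1], is optimal.

## 4 Algorithm

We first show that rankings determine returns up to $O(\Lambda)$. We then turn this into learning rules.

### 4.1 Calibration from rankings

Let $N(f)=\max_\tau J_f(\tau)-\min_\tau J_f(\tau)$, where $\tau$ ranges over trajectories. This is a seminorm. The next two statements hold in every $D$-recoverable MDP, with one absolute constant $C_0$.

**Lemma 4.1.** *If $|u|\le1$, then consecutive values of $J_u$ on trajectories differ by at most $C_0\Lambda$.*

Small gaps locate the budget within the ranking. They do not rule out a nonlinear distortion of the returns, which would change expectations. The following result does.

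**Proposition 4.2.** *Let $|u|\le1$, let $w:S\times A\to\mathbb R$ be arbitrary, and let $\eta\ge\Lambda$. Suppose that all trajectories satisfy*

$$J_u(\tau)\ge J_u(\tau')+\eta\ \Longrightarrow\ J_w(\tau)>J_w(\tau').\tag{1}$$

*Then*

$$N\big(N(u)\,w-N(w)\,u\big)\le C_0\,\eta\,N(w).$$

The proofs are in Appendices E and F. For Proposition 4.2, we subtract the best multiple of $u$ from $w$ and regard the remaining return as a function of $J_u$. Recoverability reproduces any nonlinearity of this function in every sufficiently long subinterval. The function is also nearly Lipschitz, so it is almost affine on some such subinterval. Together these facts force the remainder to be small.

### 4.2 Algorithm statement

**With complete feedback.** Among the functions into $[-1,1]$ that reproduce all reward labels, choose $\hat r$ with $N(\hat r)$ at least half the supremum. Choose $\hat c$ in the same way from the cost comparisons and violation flags. Return

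$$\hat\pi\in\arg\max\{J_{\hat r}(\pi):J_{\hat c}(\pi)\le2C_0\Lambda\}.\tag{2}$$

**With few labels.** Let $\Phi(\tau)\in\mathbb R^d$ be the vector of discounted visit counts, so that $J_f(\tau)=\langle f,\Phi(\tau)\rangle$. Identify a pair with $v=\Phi(\tau_0)-\Phi(\tau_1)$. For a convex body $V$, let $\mathrm{sd}_V(v)$ be the standard deviation of $\langle w,v\rangle$ when $w$ is uniform on $V$.

**Algorithm 1** (input: accuracy $\varepsilon\in(0,T]$)

1. For each unknown $f\in\{r,c\}$:
   - Set $V=[-1,1]^d$. Throughout, $\hat f$ is the centroid of $V$.
   - While some pair has $\mathrm{sd}_V(v)\ge\varepsilon$ and $|\langle\hat f,v\rangle|\le\mathrm{sd}_V(v)/10$, submit it. Use the label to orient $v$ so that $\langle f,v\rangle\ge0$, and intersect $V$ with $\{w:\langle w,v\rangle\ge-\varepsilon/10\}$.
   - Submit a maximizer and a minimizer of $J_{\hat f}$. Negate $\hat f$ if necessary, so that the maximizer has at least as large a value of $J_f$.
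2. Let $\tau_-$ minimize and $\tau_+$ maximize $J_{\hat c}$. If $\tau_+$ is safe, set $\tau_-=\tau_+$.
3. While $[J_{\hat c}(\tau_-),J_{\hat c}(\tau_+)]$ is longer than $\varepsilon$ and its middle half contains some $J_{\hat c}(\tau)$, obtain the flag of $\tau$. Replace $\tau_-$ by $\tau$ if it is safe, and replace $\tau_+$ by $\tau$ otherwise.
4. Return $\hat\pi\in\arg\max\{J_{\hat r}(\pi):J_{\hat c}(\pi)\le J_{\hat c}(\tau_-)\}$.

## 5 Analytical result

All results are in the model of Section 2.

**Theorem 5.1.** *For every $\gamma$, $H$ and $D$, the following hold on $\mathcal M_D$.*

1. *There are two budgets with the same complete feedback such that every learner has $\mathbb E\,\mathrm{Err}(\hat\pi)\ge\Lambda/8$ under one of them.*
2. *Every learner that submits at most $n$ pairs has $\mathbb E\,\mathrm{Err}(\hat\pi)\ge T/4^{n+1}$ under some budget.*

Part 1 uses one reward and two bounded costs, so realizability and small covering numbers do not help. It also holds under any noise whose law depends only on the exact labels. It does not contradict results that assume Bradley–Terry labels. It shows that some such assumption is necessary.

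**Theorem 5.2.** *In every $D$-recoverable MDP, rule (2) satisfies $\mathrm{Err}(\hat\pi)\le8C_0\Lambda$. Hence*

$$\Lambda/8\ \le\ \mathcal E(\gamma,H,D)\ \le\ 8C_0\Lambda.$$

The uniform policy generates every pair with positive probability. Passive sampling therefore eventually supplies the complete feedback, although it may take exponentially long. Chosen pairs are much more efficient.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let the MDP be $D$-recoverable, and let the learner submit any pairs of trajectories. Put $\delta=Cd(\Lambda+\varepsilon)$, and suppose that some policy has $J_c\le-\zeta$ with $\zeta\ge\delta$. Then Algorithm 1 submits $O(d\log(2T/\varepsilon))$ pairs, and*

$$J_c(\hat\pi)\le\delta,\qquad J_r(\pi_e)-J_r(\hat\pi)\le3T\delta/\zeta.$$

Thus the term above the floor decays as $e^{-\Omega(n/d)}$. By Theorem 5.1, no rate is faster than exponential.

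## 6 Examples

**Three regimes.** For $H\ge D$, Theorem 5.2 gives the following orders.

| Discount | Error floor | As $H\to\infty$ |
|---|---|---|
| $\gamma^D<1/2$ | $(\gamma^H+1-2\gamma^D)/(1-\gamma)$ | stays positive |
| $1/2\le\gamma^D<1$ | $D\gamma^H$ | vanishes exponentially |
| $\gamma=1$ | $D$ | stays positive |

Mild discounting helps because postponing a decision rescales it by a known factor. For the value $\gamma=0.99$ used in [1], the floor vanishes exactly when $D\le68$.

On $\mathcal M_D$ the loss is caused by the constraint. Without it, the learner could simply follow the top-ranked trajectory.

**Condition (b) cannot be dropped.** Take $\gamma=1$, an even $H$, states $0,\dots,H$ on a line, and $s_0=0$. The actions move left, stay, or move right, with moves off the line replaced by staying. Condition (a) holds with $D=2$.

For a move from $s$ to $s'$, let $r=s'-s$ and $c=\varphi(s')-\varphi(s)+\varphi(0)/H$. Then $J_r=s_H$ and $J_c=\varphi(s_H)$. Let $\varphi$ vanish at $H/2$, with slopes $(1/6,1/2)$ on its left and right in one instance and $(1/2,1/6)$ in the other. The two instances have the same labels.

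A policy with $\mathbb Es_H=m$ has cost at least $(m-H/2)/2$ in the first instance. In the second, mixing the two endpoints earns $3H/4$ at zero cost, so the policy loses at least $3H/4-m$. One of these errors is at least $H/12$.

## 7 Conclusion

For finite recoverable MDPs with known dynamics and a fixed start, ordinal labels leave a minimax error of order exactly $\Lambda$. A two-loop instance attains it, and the calibration result shows that nothing in the class is worse by more than a constant factor. With chosen pairs and a sufficient feasibility margin, a multiple of this floor can be approached exponentially fast.

## A Related work

**Preference learning and identifiability.** The guarantees for constrained preference learning in [1, 6, 7] use probabilistic models of the labels. Wang, Liu and Jin [3] show that the optimal policy can be undetermined when the link is unknown or is the sign function. Knox et al. [4] prove a similar result for noiseless partial-return preferences. Skalse et al. [5, Theorem 3.11] list transformations that preserve the noiseless order of trajectories, which bounds the ambiguity from below. Proposition 4.2 bounds it from above at finite horizons, and Theorem 5.2 determines its cost under a constraint.

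**Sources of the techniques.** The threshold $1/2$ for subset sums of a geometric series goes back to Kakeya [8]. Discounted sequences serve in place of lotteries in repeated games [9] and in utility theory [10]. Lemma 4.1 adapts this idea to a transition graph and a finite horizon. Lemma B.1 is the known one-dimensional case of affine approximation of Lipschitz functions; see [11]. Algorithm 1 uses the classical center-of-gravity method with shallow cuts; see [12]. Exponential savings from combining labels with comparisons are known for halfspaces [13].

## B Notation and basic facts

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. In Appendices B, C, E, F, H and I, the MDP is $D$-recoverable.

**Steering.** Suppose that two walks from a common state have lengths $t$ and $t'\ge t+D$. Then the first can be continued to meet the second at time $t+D$ and follow it afterwards. To see this, prepend a walk from $s_0$ and apply (b).

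**Distances.** Every state $s$ reaches every state $s'$ within $2D$ steps. Indeed, (a) makes the graph strongly connected and puts $s$ on a closed walk of some length $j\le D$. Take a walk from $s$ to $s'$ of length $t'\ge D$, and a multiple $t\ge0$ of $j$ with $D\le t'-t<2D$. Steering from the repeated closed walk of length $t$ gives a walk from $s$ to $s'$ of length $t'-t$.

**Regimes.** Call the parameters *regular* if $\rho\ge1/4$ and $H\ge4D$. If they are not regular, then

$$T\le1024\Lambda.\tag{3}$$

There are three cases.

- If $H\le D$, then $\Lambda\ge T(\rho+(1-2\rho)_+)\ge T/2$.
- If $H>D$ and $\rho<1/4$, then $\Lambda\ge T_D/2\ge3T/8$, since $T\le T_D/(1-\rho)$.
- If $D<H<4D$ and $\rho\ge1/4$, then $\Lambda\ge T_D\rho^4\ge T/1024$.

In the regular case $T_D\ge D/4$, and $T\le2T_D$ if $\rho<1/2$. Hence

$$D\gamma^H\le4\Lambda,\qquad(1-2\rho)_+T\le2\Lambda.\tag{4}$$

**Intervals.** Every finite family of closed intervals has a subfamily with the same union that splits into two families of pairwise disjoint intervals. To obtain it, take a minimal subfamily with that union, order it by left endpoints, and separate the odd positions from the even ones. We call this a *thin subfamily*.

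**Lemma B.1.** *For each $\epsilon>0$ there is $\lambda>0$ with the following property. If $g$ is $B$-Lipschitz on an interval of length $L$, then there are a subinterval $I$ with $|I|\ge\lambda L$ and a number $\beta$ such that $g(x)-\beta x$ oscillates by at most $\epsilon B|I|$ on $I$.*

*Proof.* The case $B=0$ is trivial, so normalize $B=L=1$. Let $M_n$ be the chord slope of $g$ on the dyadic interval of length $2^{-n}$ containing a uniform random point. This is a martingale bounded by 1. For positive integers $j,k$, orthogonality of increments gives

$$\sum_{i<k}\mathbb E(M_{(i+1)j}-M_{ij})^2\le1.$$

Hence some dyadic interval $I$, at a level $n<jk$, satisfies $\mathbb E[(M_{n+j}-M_n)^2\mid I]\le1/k$. Let $\beta$ be its chord slope.

By Cauchy–Schwarz, $g(x)-\beta x$ has total variation at most $|I|/\sqrt k$ along the grid dividing $I$ into $2^j$ equal parts. It is also 2-Lipschitz. Its oscillation on $I$ is therefore at most $(k^{-1/2}+2^{2-j})|I|$. Choose $j,k$ large and set $\lambda=2^{-jk}$. ∎

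## C Ranges of cylinders

Assume that the parameters are regular. For a walk $p$ from $s_0$ of length $k\le H$, the *cylinder* $[p]$ of depth $k$ is the set of trajectories beginning with $p$.

Let $I_p(f)$ be the smallest interval containing the values of $J_f$ on $[p]$, and let $N_p(f)$ be its length. This length depends only on $k$ and the last state of $p$.

Let $q_h(f)$ be the largest difference of $J_f$ between two walks of length $h$ with the same first state and the same last state. Define

$$q(f)=q_{2D}(f)/D,\qquad t(f)=\max_{|p|=H-2D}N_p(f),\qquad m_k=\sum_{h=k}^{H-1}\gamma^h.$$

Both $q$ and $t$ are seminorms. The first measures the variation available per step, and the second measures the effect of the final steps.

**Lemma C.1.** *For every $f$ and every cylinder $[p]$ of depth $k\le H-4D$,*

$$m_k\,q(f)/128\ \le\ N_p(f)\ \le\ 4m_k\,q(f)+t(f).$$

*Proof.* For the lower bound, let the walks $W,W'$ attain $q_{2D}(f)$. Divide the time after $p$ into $n\ge1$ blocks of length $4D$ and a shorter remainder. In each block, reach the first state of $W$ within $2D$ steps, follow $W$ or $W'$, and finish the block along a fixed walk. Fill the remainder with a fixed walk.

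The trajectory that always uses $W$ and the one that always uses $W'$ differ in return by at least

$$\rho^2Dq(f)\sum_{i<n}\gamma^{k+4Di}.$$

The lower bound follows because $\rho^2\ge1/16$ and $m_k\le8D\sum_{i<n}\gamma^{k+4Di}$.

For the upper bound, note that $q_h$ is nondecreasing in $h$. Take walks $W,W'$ of length $h>2D$ with common ends. Let $Q$ follow $W$ for $D$ steps, meet $W'$ at time $2D$, and follow $W'$ afterwards. Comparing both walks with $Q$ gives $q_h\le q_{2D}+\rho\,q_{h-D}$. By induction, for $h\ge D$,

$$q_h(f)\le q_{2D}(f)\sum_{i<\lfloor h/D\rfloor}\rho^i\le q_{2D}(f)\,\frac{T_h}{T_D}\le4T_h\,q(f).$$

Given $\tau,\tau'\in[p]$, change the last $D$ steps of $\tau'$ so that it ends where $\tau$ does. This changes its return by at most $t(f)$. The remaining difference is at most $\gamma^kq_{H-k}(f)\le4m_kq(f)$. ∎

## D Proof of Lemma 3.2

Every transition lies on a loop of length $D$. Walks of lengths $t$ and $t+D$ end at the same position along their loops, and any two such states are joined in $D$ steps through $s_0$. So $\mathcal M_D$ is $D$-recoverable.

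Policies attain every expected reward in $[0,T]$, and the constraint reads $J_r(\pi)\le b$. Hence $J_r(\pi_e)=b$ and $\mathrm{Err}(\pi)=|J_r(\pi)-b|$.

Let $n=\lceil H/D\rceil$. For $0\le j<n$, let $\omega_j$ be the sum of $\gamma^h$ over $jD\le h<\min\{(j+1)D,H\}$. The values of $J_r$ are the subset sums of $\omega_0\ge\dots\ge\omega_{n-1}$. Let $G$ be their largest gap.

If $n=1$, then $G=T\ge\Lambda/2$. If $n\ge2$, the only subset sums that can lie below $\omega_{n-2}$ are $0$ and $\omega_{n-1}$. Thus

$$G\ge\omega_{n-2}/2\ge T_D\gamma^H/2.$$

If also $\rho<1/2$, no subset sum lies strictly between $\sum_{j\ge1}\omega_j$ and $\omega_0$. Thus

$$G\ge T_D\Big(1-\frac{\rho}{1-\rho}\Big)\ge T_D(1-2\rho).$$

Together these give $\Lambda\le3G$. ∎

## E Proof of Lemma 4.1

By (3), we may assume that the parameters are regular. We prove that, for every $f$, consecutive values of $J_f$ on any cylinder differ by at most

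$$(1-2\rho)_+N(f)+2t(f).\tag{5}$$

Let $x<x'$ be such consecutive values. Choose a deepest subcylinder $[p]$ with $[x,x']\subseteq I_p(f)$. If $|p|\ge H-2D$, then $x'-x\le t(f)$ and we are done.

Otherwise, let the one-step extensions $[pe_1]$ and $[pe_2]$ contain a minimizer and a maximizer of $J_f$ on $[p]$. By the choice of $p$, the first has all values at most $x$, and the second has all values at least $x'$. Therefore

$$x'-x\le N_p(f)-N_{pe_1}(f)-N_{pe_2}(f).$$

It suffices to show that $N_{pe}(f)\ge\rho N_p(f)-t(f)$ for every transition $e$ extending $p$. Take $\tau,\tau'\in[p]$ whose returns differ by $N_p(f)$. Change $\tau'$ after time $H-2D$ so that it coincides with $\tau$ from time $H-D$. The returns still differ by at least $N_p(f)-t(f)$.

By (a), there is a closed walk of length $j\le D$ beginning with $e$. Insert it after $p$ in both trajectories, and delete their common last $j$ steps. The new trajectories lie in $[pe]$, and their difference has been multiplied by $\gamma^j\ge\rho$. This proves (5).

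If $|u|\le1$, then (4) gives $t(u)\le4D\gamma^{H-2D}\le256\Lambda$ and $(1-2\rho)_+N(u)\le4\Lambda$. So (5) is at most $516\Lambda$. ∎

## F Proof of Proposition 4.2

Replace $\eta$ by $516\eta$, which preserves (1). Write $X=J_u$, $Y=J_w$ and $L=N(u)$. Let $K\ge2048$ be an absolute constant, to be fixed in Step 5. The implicit constants below do not depend on $K$.

If $L\le K\eta$, the left side of the conclusion is at most $2LN(w)\le2K\eta N(w)$. So assume $L>K\eta$. By (3), the parameters are regular. By (4) and Appendix E,

$$D\gamma^H\le\eta/129,\qquad t(u)\le\eta,\qquad(1-2\rho)_+L\le\eta,$$

and the gaps of $X$ on every cylinder are at most $\eta$. Put $\kappa=N(w)/L$. We must show that $N(w-\kappa u)\lesssim\kappa\eta$.

**Step 1: cylinders of a prescribed size.** Lemma C.1 at depth zero gives

$$L/8\le Tq(u)\le128L.$$

Define $\sigma(f)=q(f)/q(u)$. The same lemma gives $\sigma(w)\le1024\kappa$.

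Let $\ell_0=256\eta$. For $\ell\in[\ell_0,L/8]$, let $k\le H-4D$ be the largest depth with $m_kq(u)\ge\ell$. Since $q(u)\le4$,

$$m_{H-4D}\,q(u)\le4096D\gamma^H<\ell,$$

so $k<H-4D$. Also $m_k\le5m_{k+1}$, because $\gamma\ge1/4$. Hence $\ell\le m_kq(u)\le5\ell$.

Call the cylinders of this depth *$\ell$-cylinders*. By Lemma C.1, they satisfy, for every $f$,

$$\ell\,\sigma(f)/128\le N_p(f)\le20\,\ell\,\sigma(f)+t(f).\tag{6}$$

In particular, $\ell/128\le N_p(u)\le21\ell$.

**Step 2: the final steps have little effect on $Y$.** By steering, every cylinder of depth $H-3D$ contains a cylinder of depth $H-2D$ that attains $t(w)$. Its $Y$-range is therefore at least $t(w)$. Its $X$-range is at most $6D\gamma^{H-3D}\le3\eta$.

Starting from the minimum of $X$, choose values of $X$ with successive differences in $[7\eta,8\eta]$ for as long as possible. There are at least $L/(8\eta)$ of them. For each, take a cylinder of depth $H-3D$ on which it is attained.

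These cylinders are separated by at least $\eta$ in $X$. By (1), their $Y$-intervals are disjoint. Summing the lengths of these intervals gives

$$t(w)\le8\kappa\eta.$$

By (5), consecutive values of $Y$ then differ by at most $17\kappa\eta$.

**Step 3: $Y$ has no large jumps.** We claim that

$$|X(\tau)-X(\tau')|\le\eta\ \Longrightarrow\ |Y(\tau)-Y(\tau')|\lesssim\kappa\eta.\tag{7}$$

Suppose that $Y(\tau)<Y(\tau')$. Let $Z$ be the set of trajectories with $Y$-value in $[Y(\tau),Y(\tau')]$. By (1), all their $X$-values lie within $2\eta$ of $X(\tau)$.

Take the $\ell_0$-cylinders that meet $Z$, and choose a thin subfamily of their $Y$-intervals. If $I_p(w)$ lies strictly below $I_{p'}(w)$, then (1) and $N_p(u)\ge2\eta$ give

$$\min I_{p'}(u)>\max I_p(u)-\eta\ge\min I_p(u)+\eta.$$

All these $X$-intervals lie within $21\ell_0+2\eta$ of $X(\tau)$. So the thin subfamily has $O(1)$ members.

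Each member has length $\lesssim\kappa\eta$, by (6) and Step 2. The uncovered part of $[Y(\tau),Y(\tau')]$ consists of $O(1)$ intervals containing no value of $Y$, each of length at most $17\kappa\eta$. This proves (7).

**Step 4: the remainder is nearly Lipschitz.** Choose $\alpha\in\mathbb R$ minimizing $\sigma(w-\alpha u)$. Put $\psi=w-\alpha u$ and $\sigma_*=\sigma(\psi)$. Then

$$\sigma_*\le\sigma(w)\lesssim\kappa,\qquad|\alpha|\le2\sigma(w)\lesssim\kappa.$$

Consequently $t(\psi)\lesssim\kappa\eta$, and (7) holds with $J_\psi$ in place of $Y$. We claim that, for an absolute constant $C_1$ and all $\tau,\tau'$,

$$|J_\psi(\tau)-J_\psi(\tau')|\le C_1\big(\sigma_*|X(\tau)-X(\tau')|+\kappa\eta\big).\tag{8}$$

Let $U$ be the segment between $X(\tau)$ and $X(\tau')$. Let $\ell$ be the point of $[\ell_0,L/8]$ nearest to $|U|$, so that $|U|\le8\ell$ and $\ell\le|U|+\ell_0$.

Take the $\ell$-cylinders whose $X$-intervals meet $U$, and choose a thin subfamily of these intervals. Their lengths lie in $[\ell/128,21\ell]$, so there are $O(1)$ of them.

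Any trajectory with $X$-value in a chosen interval $I_p(u)$ is within $\eta$, in $X$, of a member of $[p]$. By (6) and (7), $J_\psi$ oscillates by $\lesssim\sigma_*\ell+\kappa\eta$ over all such trajectories.

List the trajectories with $X$-value in $U$ in increasing order of $X$. The endpoints of the chosen intervals cut this list into $O(1)$ runs, each lying in one chosen interval. Adjacent runs are at most $\eta$ apart in $X$, so (7) applies between them. Summing over the runs and using $\sigma_*\ell_0\lesssim\kappa\eta$ proves (8).

**Step 5: the remainder is small.** Define

$$g(x)=\min_\tau\big\{J_\psi(\tau)+C_1\sigma_*|x-X(\tau)|\big\}.$$

This function is $C_1\sigma_*$-Lipschitz. By (8), $|g(X(\tau))-J_\psi(\tau)|\le C_1\kappa\eta$ for every $\tau$.

Apply Lemma B.1 to $g$ on $[\min X,\max X]$ with $\epsilon=1/(12800C_1)$. It gives a slope $\beta$ and an interval $I$ with $|I|\ge\lambda L$, where $\lambda$ is absolute. Put $\ell=|I|/50$, and fix $K$ large enough that $\ell\ge\ell_0$.

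Some trajectory has $X$-value within $\eta$ of the midpoint of $I$. Its $\ell$-cylinder $[p]$ satisfies $I_p(u)\subseteq I$, because $21\ell+\eta\le25\ell$. The choice of $\alpha$ gives $\sigma(\psi-\beta u)\ge\sigma_*$. Hence, by (6),

$$\frac{\ell\sigma_*}{128}\le N_p(\psi-\beta u)\le\epsilon C_1\sigma_*|I|+2C_1\kappa\eta=\frac{\ell\sigma_*}{256}+2C_1\kappa\eta.$$

Since $\ell\ge\lambda L/50$, it follows that $\sigma_*L\lesssim\kappa\eta$. Lemma C.1 now gives

$$N(\psi)\le4Tq(u)\,\sigma_*+t(\psi)\lesssim\kappa\eta.$$

It remains to replace $\alpha$ by $\kappa$. The triangle inequality gives $\big|\kappa-|\alpha|\big|L\le N(\psi)$. Applying (1) to a maximizer and a minimizer of $X$ gives $\alpha L\ge-N(\psi)$. So $|\kappa-\alpha|L\le3N(\psi)$ for either sign of $\alpha$. Therefore

$$N(w-\kappa u)\le4N(\psi)\lesssim\kappa\eta.\qquad∎$$

## G Proof of Theorem 5.1

Let $(x,x+G)$ be the gap from Lemma 3.2. Take $b_1=x$ and $b_2=x+3G/4$. The comparisons do not depend on the budget. The flags agree because no return lies in $(b_1,b_2]$.

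The learner's output therefore has the same law under both budgets. For each output, the two errors sum to at least $b_2-b_1\ge\Lambda/4$. Taking expectations proves part 1.

For part 2, draw $b$ uniformly from $[0,T]$ and condition on the learner's randomness. Only the two flags of each pair depend on $b$, so $J_r(\hat\pi)$ takes at most $4^n$ values. Thus $\Pr(\mathrm{Err}\le x)\le2\cdot4^nx/T$ for all $x\ge0$. Integrating the tail gives $\mathbb E\,\mathrm{Err}\ge T/4^{n+1}$. Some budget attains at least this average. ∎

## H Proof of Theorem 5.2

The true functions are candidates in the choice of $\hat r$ and $\hat c$. Hence $N(r)\le2N(\hat r)$ and $N(c)\le2N(\hat c)$. Proposition 4.2 with $\eta=\Lambda$ gives $a_r,a_c\in(0,2]$ with

$$N(r/a_r-\hat r)\le C_0\Lambda,\qquad N(c/a_c-\hat c)\le C_0\Lambda.$$

Each factor is the ratio of the two ranges, or 1 if all trajectories are tied.

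If all trajectories are safe, both the true constraint and the constraint in (2) hold for every policy.

Otherwise both flags occur, since a feasible policy exists. Let $\tau_-$ be a safe trajectory with the largest $J_{\hat c}$, and $\tau_+$ a violating trajectory with the smallest. Their values are consecutive and straddle zero. By Lemma 4.1, both have absolute value at most $C_0\Lambda$.

The function $J_c/a_c-J_{\hat c}$ is thus at most $C_0\Lambda$ at $\tau_-$ and at least $-C_0\Lambda$ at $\tau_+$. Its range is at most $C_0\Lambda$, so

$$|J_c/a_c-J_{\hat c}|\le2C_0\Lambda$$

on all trajectories, and hence on all policies. It follows that $\pi_e$ is feasible in (2) and that $J_c(\hat\pi)\le8C_0\Lambda$.

In both cases $J_{\hat r}(\hat\pi)\ge J_{\hat r}(\pi_e)$. Therefore $J_r(\pi_e)-J_r(\hat\pi)\le2C_0\Lambda$. The lower bound on $\mathcal E$ is Theorem 5.1. ∎

## I Proof of Theorem 5.3

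We use two published facts about a convex body $V\subset\mathbb R^d$ with centroid $\hat f$.

- For $v\ne0$ and $w$ uniform on $V$, the variable $\langle w-\hat f,v\rangle/\mathrm{sd}_V(v)$ has a log-concave density with mean 0 and variance 1. Such a density is at most 1 and gives each side of zero probability at least $1/e$ [14].
- For all $w\in V$ and all $v$, $|\langle w-\hat f,v\rangle|\le(d+1)\,\mathrm{sd}_V(v)$ [15].

**Number of labels.** Each cut removes every $w$ with $\langle w-\hat f,v\rangle<-\mathrm{sd}_V(v)/5$. This is at least a fraction $1/e-1/5>1/6$ of the volume.

Put $\mu=\varepsilon/(20T)$. Since $\|v\|_1\le2T$, no cut removes a point of $(1-\mu)f+\mu[-1,1]^d$. So there are at most $6d\ln(20T/\varepsilon)$ cuts for each $f$. Each iteration of step 3 shrinks its interval to at most $3/4$ of its length, so that step uses $O(\log(2T/\varepsilon))$ labels.

**Accuracy of the estimates.** Put $\eta=\Lambda+\varepsilon$. When the cuts end, every pair satisfies $\mathrm{sd}_V(v)<\varepsilon$ or $\mathrm{sd}_V(v)/10<|\langle\hat f,v\rangle|$. Define

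$$w=\hat f+\frac{f-\hat f}{10(d+1)}.$$

The second fact gives

$$|\langle w-\hat f,v\rangle|\le\mathrm{sd}_V(v)/10<\max\{\varepsilon,|\langle\hat f,v\rangle|\}.$$

Hence $(\hat f,w)$ satisfies (1), and $N(w)\le2N(\hat f)+\varepsilon$.

If $N(\hat f)\ge\varepsilon$, Proposition 4.2 gives $N(w-\kappa\hat f)\lesssim\eta$ for some $\kappa\in[0,3]$. Otherwise this holds with $\kappa=0$. Multiplying by $10(d+1)$ gives a real number $a$ with $|a|\lesssim d$ and $N(f-a\hat f)\le\Delta$, where $\Delta\lesssim d\eta$. This remains true, with $-a$, if $\hat f$ is negated.

The last comparison in step 1 ensures that $aN(\hat f)\ge-\Delta$. If $a<0$, then $N(f)\le2\Delta$, and we replace $a$ by zero. For both $f=r$ and $f=c$ we now have

$$N(f-a_f\hat f)\le2\Delta,\qquad0\le a_f\lesssim d.\tag{9}$$

**Accuracy of the policy.** Take $C$ large enough that $\delta>2\Delta$. The initial $\tau_-$ is safe. Otherwise (9) would give $J_c>-2\Delta$ on all trajectories, contradicting $\zeta\ge\delta$. So $\tau_-$ is safe throughout. By (9), every policy allowed in step 4 has $J_c\le2\Delta$.

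If the initial $\tau_+$ is safe, step 4 allows all policies. Otherwise $\tau_+$ is violating throughout. Lemma 4.1 then shows that step 3 ends with $J_{\hat c}(\tau_+)-J_{\hat c}(\tau_-)\lesssim\eta$. By (9), each excluded policy satisfies

$$J_c(\pi)\ge J_c(\tau_+)-O(d\eta)>-\delta,$$

provided $C$ is large enough. In either case, every policy with $J_c\le-\delta$ is allowed.

Follow the policy with margin $\zeta$ with probability $\delta/\zeta$, and follow $\pi_e$ otherwise. This mixture is allowed, and its reward is at least $J_r(\pi_e)-2T\delta/\zeta$. By (9) and $\zeta\le T$,

$$J_r(\pi_e)-J_r(\hat\pi)\le2\Delta+2T\delta/\zeta\le3T\delta/\zeta.\qquad∎$$

## J Limitation

The upper bounds concern finite MDPs with known dynamics and one initial state. They make no claim about the continuous-control tasks in [1]. The constant $C_0$ is large, and we bound labels rather than running time. Theorem 5.3 loses a factor $d$ relative to the floor and needs a feasibility margin. We do not know whether polynomially many labels can attain $O(\Lambda)$ without these losses.
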